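\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}

\title{A short proof of perfect simulation\\
for Markovian load balancing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graham introduced a class of Markovian load balancing networks of $c$ identical
queues, which may be asymmetric and may use work stealing. He proved that, under
the stability condition, dominated coupling from the past at the empty state
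samples their invariant law exactly, in a time with some exponential moments.
We give an elementary proof of this theorem in its full generality. Domination
by uniform routing is read off a formula for one step of the dynamics as a
median of three numbers. Exactness follows from a telescoping product, and the
moment bound from an explicit drift function. Graham's acceptance-rejection
theorem follows from the same formulas. So does the validity of his sandwiching
algorithm for exchangeable policies, provided that the update function is
monotone and that its random inputs are reused. Two examples show that neither
proviso can be dropped.
\end{abstract}

\section{Introduction}

This paper gives a short and self-contained proof of the main theorem of
Graham~\cite{Graham2024} on perfect simulation of load balancing networks.

A network has $c\ge2$ queues, each with one exponential server of rate $1$ and
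unlimited waiting room, and receives tasks at Poisson rate $\lambda>0$. We assume
throughout that $\rho\triangleq\lambda/c<1$. The policy sends each task to a
queue no longer than a uniformly chosen one, and may let a server which
completes a task take another from a queue at least as long as its own. The
invariant law $\pi$ is seldom explicit, an exception being uniform routing (UR).

The algorithm at the heart of~\cite{Graham2024} runs the UR network backward from
equilibrium until it is empty. It then starts the network of interest empty at
that time and drives it forward by the same events. The main theorem,
\cite[Thm~6]{Graham2024}, states that the state reached at time $0$ has law $\pi$
and that the number of steps has some exponential moments. It is
Theorem~\ref{thm-main} below. The method is Dominated Coupling From The Past
(DomCFTP), which is Kendall's extension~\cite{Kendall1998} of the method of Propp
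and Wilson~\cite{ProppWilson}; Sigman~\cite{Sigman2011} and Connor and
Kendall~\cite{ConnorKendall} had applied it to multi-server queues.

The only earlier proof we know is that of~\cite{Graham2024}. We keep its model,
preorder, coupling and algorithms, and replace each of its three parts.
\begin{enumerate}
\item \emph{Domination.} In~\cite{Graham2024} this is proved by contradiction,
once for arrivals and once for services, by following the positions of the
affected queues in two networks. We compute one step of a single network. The
result is a median, visibly monotone, and it covers arrivals, services and idle
servers together (Lemma~\ref{lem-median}).
\item \emph{Exactness.} In~\cite{Graham2024} a two-sided stationary coupling is
shown to be ordered by Palm theory, and is then augmented by its marks and
reversed. We need no stationary coupling. The probability of a run of the
algorithm is a telescoping product, whose value is a term of the cycle formula
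for $\pi$.
\item \emph{Duration.} In~\cite{Graham2024} the exponential moments come from
size-biasing, cited results on the coupling of renewal processes, and induction
on $c$. We write down one drift function (Lemma~\ref{lem-drift}).
\end{enumerate}

The coupling by ranks goes back to Turner~\cite{Turner} and
Graham~\cite{Graham2000}. That unit changes at matching ranks preserve
majorization is a classical fact, found in various forms
in~\cite{FulkersonRyser,Towsley,Azar}. Thus the inequality which we draw from the
median formula is known, although we have not seen the formula itself. The cycle
formula~\cite[Sect.~1.7]{Norris} and the drift method~\cite[Chap.~15]{MeynTweedie}
are standard, and we prove the instances we need. The cycle formula underlies
the regenerative samplers of~\cite{AGT,HobertRobert,Sigman2012,LDL}, and drawing
the driving variables conditionally on a reversed path is a device used by
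Fill~\cite{Fill}.

Section~\ref{sec-net} sets up the networks as Markov chains,
Section~\ref{sec-coupl} proves domination, and Section~\ref{sec-empty} treats the
emptying time and the invariant law. Section~\ref{sec-ar} recovers the
acceptance-rejection theorem \cite[Thm~4]{Graham2024}, and Section~\ref{sec-main}
proves the main theorem. Section~\ref{sec-sand} concerns the sandwiching
algorithm. Here our statement differs from \cite[Thm~7]{Graham2024}, which fails
for some exchangeable policies: we assume monotonicity and reuse of the random
inputs, and give a counterexample when either is missing. The main theorem does
not depend on Sections~\ref{sec-ar} and~\ref{sec-sand}.

\section{Load balancing networks}\label{sec-net}

\subsection{Definition and embedded Markov chain}

Let $\N_0\triangleq\{0,1,\dots\}$, and let $(e_i)$ be the canonical basis of
$\Z^c$. For $x=(x^1,\dots,x^c)$ in $\N_0^c$, write $|x|\triangleq\sum_ix^i$ and let
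$x^{(1)}\le\dots\le x^{(c)}$ be the sorted coordinates. The queue of \emph{rank}
$k$ is the $k$-th in this order, ties being broken by index. Let $\Sc$ be the set
of sorted vectors. Positive parts of vectors are taken coordinatewise.

\begin{definition}[{\cite[Def.~1]{Graham2024}}]\label{def-net}
A \emph{load balancing network} is a Markov process on $\N_0^c$ with the
following jumps from a state $x$.
\begin{enumerate}
\item At rate $\lambda$ a task arrives. A queue $j$ is drawn uniformly, the policy
selects $i$ with $x^i\le x^j$, and the state becomes $x+e_i$.
\item Each non-empty queue $j$ completes a service at rate $1$. The policy selects
$i$ with $x^i\ge x^j$, and the state becomes $x-e_i$.
\end{enumerate}
The selections may be random. The policy is \emph{exchangeable} if their law is
unaffected by relabelling the queues. The UR policy always selects $i=j$.
\end{definition}

We uniformize at rate $\lambda+c$. Each event has a \emph{mark}
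$\theta=(\eps,k)$, where $\eps=1$ for an arrival, $\eps=-1$ for a potential
service, and $k$ is the rank of queue $j$. The marks are i.i.d.\ with law
\[
\mu(1,k)=\frac{\rho}{\lambda+c}\,,\qquad \mu(-1,k)=\frac1{\lambda+c}\,,
\qquad 1\le k\le c\,.
\]
With the convention that $i=j$ for a potential service at an empty queue, every
step has the form
\begin{equation}\label{eq-step}
x\longmapsto (x+\eps e_i)^+\qquad\text{for some $i$ such that}\quad
\eps x^i\le\eps x^{(k)}\,.
\end{equation}
We write the embedded chain as $X_n=\phi(X_{n-1},\theta_n,U_n)$, where the $U_n$
are independent uniform variables on $[0,1]$ which provide the random selections.
If $P$ is its transition matrix then the network has generator
$(\lambda+c)(P-I)$, so the two have the same invariant laws.

For an exchangeable policy one may sort the state after each step, and regard
$\phi$ as an update function on $\Sc$. All that follows applies word for word to
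this \emph{sorted version}, with $\pi$ then denoting the invariant law of the
sorted queue lengths.

\subsection{The dominating chain}

Let $Y_n=\psi(Y_{n-1},\theta_n)$ be the sorted version of UR, so that
$\psi(y,(\eps,k))$ is $(y+\eps e_k)^+$ sorted, and let $Q$ be its transition
matrix. Let $g$ be the law on $\Sc$ of a sorted sample of size $c$ from the
geometric law $\gamma(h)\triangleq(1-\rho)\rho^h$, $h\in\N_0$. Since
$\rho\gamma(h)=\gamma(h+1)$, the unsorted UR chain satisfies detailed balance for
$\gamma^{\otimes c}$. Summing over the rearrangements of $y$ and $y'$ gives
\begin{equation}\label{eq-rev}
g(y)Q(y,y')=g(y')Q(y',y)\,,\qquad y,y'\in\Sc\,.
\end{equation}

\section{Preorder and coupling}\label{sec-coupl}

\subsection{The preorder and a median formula}

For $x,y\in\N_0^c$ and $h\in\Z$, set
\[
\beta_h(x)\triangleq\sum_{i=1}^c(x^i-h)^+\,,\qquad
x\preccurlyeq y\iff \beta_h(x)\le\beta_h(y)\ \text{ for all } h\ge0\,.
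\]
The inequality then also holds for $h=-1$, since $\beta_{-1}=\beta_0+c$. This
preorder ignores the order of the coordinates. It is antisymmetric on $\Sc$,
because $\beta_h-\beta_{h+1}$ counts the queues longer than $h$. We always have
$0\preccurlyeq x$, and $x\preccurlyeq0$ forces $x=0$.

Adding $\eps$ to \emph{every} coordinate turns $\beta_h$ into $\beta_{h-\eps}$,
and the coordinates which contribute to the change are the largest ones. This
determines the effect of adding $\eps$ at one given rank. Write $\med$ for the
median of three numbers.

\begin{lemma}\label{lem-median}
Let $h\ge0$. For any step \eqref{eq-step} with mark $(\eps,k)$,
\begin{equation}\label{eq-median}
\beta_h\bigl((x+\eps e_i)^+\bigr)\le
\med\bigl\{\beta_h(x),\ \beta_h(x)+\eps,\ \beta_{h-\eps}(x)-\eps(c-k)\bigr\}\,,
\end{equation}
with equality if $x^i=x^{(k)}$.
\end{lemma}

\begin{proof}
For an integer $v$ let $d(v)\triangleq(v+\eps-h)^+-(v-h)^+$. The left side of
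\eqref{eq-median} is $\beta_h(x)+d(x^i)$. The function $\eps d$ is non-decreasing
with values in $\{0,1\}$: it is $\ind_{\{v\ge h\}}$ if $\eps=1$ and
$\ind_{\{v>h\}}$ if $\eps=-1$. Hence \eqref{eq-step} gives
$d(x^i)\le d(x^{(k)})$. Moreover $\eps d$ equals $1$ exactly on the $D$ longest
queues, where
\[
D\triangleq\sum_{j=1}^c\eps d(x^j)=\eps\bigl(\beta_{h-\eps}(x)-\beta_h(x)\bigr)\,.
\]
The queue of rank $k$ is among these if and only if the integer $D-(c-k)$ is at
least $1$. Thus $\eps d(x^{(k)})=\med\{0,1,D-(c-k)\}$. Multiplying by $\eps$ and
adding $\beta_h(x)$ shows that the right side of \eqref{eq-median} is
$\beta_h(x)+d(x^{(k)})$.
\end{proof}

\subsection{Domination by the UR network}

\begin{theorem}[{\cite[Thm~2]{Graham2024}}]\label{thm-dom}
If $x\preccurlyeq y$ with $y\in\Sc$, then
$\phi(x,\theta,u)\preccurlyeq\psi(y,\theta)$ for all $\theta$ and $u$. Hence, if
$X$ and $Y$ are driven by the same marks and $X_0\preccurlyeq Y_0$, then
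$X_n\preccurlyeq Y_n$ for all $n\ge0$.
\end{theorem}

\begin{proof}
A median is non-decreasing in each argument. So the right side of
\eqref{eq-median} does not decrease when $x$ is replaced by $y$, and by the
equality case it then equals $\beta_h(\psi(y,\theta))$.
\end{proof}

The same ordering holds in continuous time, as nothing moves between events.

\section{Emptying time and invariant law}\label{sec-empty}

\subsection{Exponential moments}

Under $\P_g$ the chain $Y$ starts from the law $g$. Let
$H\triangleq\inf\{n\ge0:Y_n=0\}$.

\begin{lemma}\label{lem-drift}
There exists $s>1$ such that $\E_g(s^H)<\infty$.
\end{lemma}

\begin{proof}
The operator $\Lc\triangleq(\lambda+c)(Q-I)$ acts on symmetric functions by
\[
\Lc f(y)=\rho\sum_{i}\bigl(f(y+e_i)-f(y)\bigr)
+\sum_{i:\,y^i>0}\bigl(f(y-e_i)-f(y)\bigr)\,.
\]
Let $W(y)\triangleq\sum_i\rho^{-y^i/2}$, $G(y)\triangleq c^{-|y|}$ and
$a\triangleq(1-\sqrt\rho)^2$. If $y$ has $b\ge1$ non-empty queues, then
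\[
\Lc W(y)=-aW(y)+(1-\sqrt\rho)(c-b)\le-aW(y)+c\,,\qquad
\Lc G(y)=(c-1)(b-\rho)\,G(y)>0\,.
\]
Choose $A>0$ so that $A\,\Lc G(y)\ge c$ at the finitely many $y\ne0$ where
$aW(y)<2c$. The function $V\triangleq W+A(1-G)$ satisfies $1\le V\le(1+A)W$
everywhere, and $\Lc V\le-aW/2$ away from $0$. Hence $QV\le rV$ away from $0$ for
some $r\in(0,1)$. By iteration,
\[
\P_g(H\ge n)\le\E_g\bigl(V(Y_n)\ind_{\{H\ge n\}}\bigr)\le r^n\,\E_g(V(Y_0))\,.
\]
The last expectation is finite since $\E_g(W(Y_0))=c(1+\sqrt\rho)$. Take
$1<s<1/r$.
\end{proof}

\subsection{The cycle formula}

Under $\P_0$ the chains $X$ and $Y$ start at $0$ and are driven by the same
marks. Let $T\triangleq\inf\{n\ge1:Y_n=0\}$. A path which first meets $0$ at step
$n$, read backward, is a path from $0$ which avoids $0$ for $n$ steps. So
\eqref{eq-rev} gives
\begin{equation}\label{eq-HT}
\P_g(H=n)=g(0)\,\P_0(T>n)\,,\qquad n\ge0\,.
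\end{equation}
Summing over $n$ and using Lemma~\ref{lem-drift}, we get $g(0)\,\E_0(T)=1$.

\begin{theorem}\label{thm-pi}
If $\lambda<c$ then the chain $X$ has a unique invariant law, namely
\begin{equation}\label{eq-pi}
\pi(x)=g(0)\sum_{n\ge0}\P_0(T>n,\,X_n=x)=g(0)\sum_{n\ge1}\P_0(T\ge n,\,X_n=x)\,.
\end{equation}
\end{theorem}

\begin{proof}
The first expression defines a probability $\pi$. The second is $\pi P$, because
$(\theta_{n+1},U_{n+1})$ is independent of the pair $(\ind_{\{T>n\}},X_n)$. The two
sums count the visits to $x$ at times $0,\dots,T-1$ and $1,\dots,T$ respectively,
and they agree since Theorem~\ref{thm-dom} gives $X_T=0=X_0$. Finally, repeating
the mark $(-1,c)$ leads from any state to $0$. So there is only one closed
communicating class, and the invariant law is unique.
\end{proof}

\section{Acceptance-rejection}\label{sec-ar}

The first algorithm of~\cite{Graham2024}, adapted there from
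Sigman~\cite{Sigman2012}, samples the second sum in \eqref{eq-pi} by drawing $n$
first and $x$ next.

\begin{algo}[Acceptance-rejection]\label{alg-ar}\leavevmode
\begin{enumerate}
\item Run $Y$ from the law $g$, and let $L$ be its first time $n\ge1$ at $0$.
\item Run independent copies of $Y$ from $0$, each for $\min(T,L)$ steps, until
one of them has $T\ge L$. Let $K$ be the number of copies used.
\item Run $X$ from $0$ with the $L$ marks of that copy and fresh $U_n$. Return
$X_L$.
\end{enumerate}
\end{algo}

\begin{theorem}[{\cite[Thm~4]{Graham2024}}]
For any load balancing network with $\lambda<c$, the output of
Algorithm~\ref{alg-ar} has law $\pi$. Moreover $K<\infty$ a.s.\ and
$\E(K)=\infty$.
\end{theorem}

\begin{proof}
Let $p_n\triangleq\P_0(T\ge n)>0$. By stationarity $L-1$ has the law of $H$, so
\eqref{eq-HT} gives $\P(L=n)=g(0)p_n$ for $n\ge1$. Given $L=n$, the variable $K$
is geometric with mean $1/p_n$, and the output equals $x$ with probability
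$\P_0(T\ge n,X_n=x)/p_n$. Averaging over $n$ gives \eqref{eq-pi} and
$\E(K)=\sum_{n\ge1}g(0)=\infty$.
\end{proof}

\section{Dominated Coupling From The Past}

\subsection{DomCFTP at the empty state}\label{sec-main}

A \emph{backward step} from $Y_n=y'$ draws $Y_{n-1}=y$ from $Q(y',\cdot)$, and
then draws $\theta_n$ uniformly among the marks $t$ such that $\psi(y,t)=y'$.
There is such a mark by \eqref{eq-rev}, and both draws are from explicit laws on
at most $2c$ points. (These marks are the ones listed in
\cite[Thm~5]{Graham2024}.)

The marks leading from $y$ to $y'$ all have the same sign, which is $1$ if and
only if $|y'|>|y|$. They therefore have equal $\mu$-masses, and these add up to
$Q(y,y')$. By \eqref{eq-rev}, a backward step from $y'$ produces a given pair
$(y,t)$ with $\psi(y,t)=y'$ with probability
\begin{equation}\label{eq-back}
Q(y',y)\,\frac{\mu(t)}{Q(y,y')}=\frac{g(y)}{g(y')}\,\mu(t)\,.
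\end{equation}

\begin{algo}[DomCFTP at the empty state]\label{alg-main}\leavevmode
\begin{enumerate}
\item Draw $Y_0$ from $g$.
\item Take backward steps down to the time $N\triangleq\sup\{n\le0:Y_n=0\}$.
\item Set $X_N=0$ and $X_n=\phi(X_{n-1},\theta_n,U_n)$ for $N<n\le0$, with fresh
independent uniform $U_n$. Return $X_0$.
\end{enumerate}
\end{algo}

\begin{theorem}[{Main theorem, \cite[Thm~6]{Graham2024}}]\label{thm-main}
For any load balancing network with $\lambda<c$, there exists $s>1$ such that
$\E(s^{|N|})<\infty$, and the output of Algorithm~\ref{alg-main} has law $\pi$. If
the policy is exchangeable and the sorted version of $\phi$ is used, then the
output has the invariant law of the sorted queue lengths.
\end{theorem}

\begin{proof}
Fix $n\ge0$ and marks $t_1,\dots,t_n$, and set $y_0=0$ and
$y_l=\psi(y_{l-1},t_l)$. Consider the event that $N=-n$ and
$(\theta_{-n+1},\dots,\theta_0)=(t_1,\dots,t_n)$. It is empty if one of
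$y_1,\dots,y_n$ is $0$. Otherwise it is the event that $Y_0=y_n$ and that the
backward steps produce $(y_{n-1},t_n),\dots,(y_0,t_1)$ in turn, and by
\eqref{eq-back} its probability is
\[
g(y_n)\prod_{l=1}^n\frac{g(y_{l-1})}{g(y_l)}\,\mu(t_l)=g(0)\prod_{l=1}^n\mu(t_l)\,.
\]
In either case the probability equals
$g(0)\,\P_0(T>n,\theta_1=t_1,\dots,\theta_n=t_n)$. Step~3 runs the network from
$0$ with these marks and independent uniform variables, just as under $\P_0$.
Therefore
\[
\P(N=-n,\,X_0=x)=g(0)\,\P_0(T>n,\,X_n=x)\,.
\]
Summing over $x$ shows by \eqref{eq-HT} that $|N|$ has the law of $H$, to which
Lemma~\ref{lem-drift} applies. Summing over $n$ shows by \eqref{eq-pi} that $X_0$
has law $\pi$.
\end{proof}

\subsection{DomCFTP with back-off and sandwiching}\label{sec-sand}

One may try to identify the output of Algorithm~\ref{alg-main} before reaching
time $N$. Fix a back-off strategy, that is, finite stopping times
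$0>M_1>M_2>\cdots$ of the backward chain. For an exchangeable policy, call the
sorted update function \emph{monotone} if
\[
x\preccurlyeq x'\implies\phi(x,\theta,u)\preccurlyeq\phi(x',\theta,u)
\quad\text{for all $\theta$ and $u$.}
\]
Theorem~\ref{thm-dom} applied to UR shows that $\psi$ is monotone. Hence so is any
$\phi(x,\theta,u)=\psi(x,\theta')$ in which $\theta'$ depends only on $(\theta,u)$.
This covers joining the shortest queue, and joining the shortest of $d$ sampled
queues, where $\theta'$ carries the least of the sampled ranks.

\begin{algo}[DomCFTP with back-off and sandwiching]\label{alg-sand}
Draw $Y_0$ from $g$. For $m=1,2,\dots$:
\begin{enumerate}
\item Continue the backward steps down to time $M_m$. Draw $U_n$ for the new
times, and keep the $U_n$ already drawn.
\item Run the sorted update $\phi$ with inputs $(\theta_n,U_n)$ from time $M_m$ to
time $0$, once from the state $0$ and once from the state $Y_{M_m}$.
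\item If the two paths end at the same state, set $K=m$ and return that state.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm-sand}
Let $\lambda<c$, and let the policy be exchangeable with a monotone sorted update
function. Then the output of Algorithm~\ref{alg-sand} has the invariant law of the
sorted queue lengths, and $\E(s^K)<\infty$ for some $s>1$. If $M_m=2^{m-1}M_1$ and
$|M_1|$ has some exponential moments, then so does the total length
$\sum_{m\le K}|M_m|$ of the runs.
\end{theorem}

\begin{proof}
Let $(X_n)_{N\le n\le0}$ be the path of Algorithm~\ref{alg-main} built from the
same variables. We use Theorem~\ref{thm-dom} twice. If $M_m\le N$, then both paths
of round $m$ are dominated by $Y$, so they vanish at time $N$ and end at $X_0$. If
$M_m>N$, then $0\preccurlyeq X_{M_m}\preccurlyeq Y_{M_m}$, and monotonicity keeps
$X$ between the two paths. If these end at the same state, that state is $X_0$ by
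antisymmetry. The output is thus always $X_0$. Since $M_m\le-m$ we have
$K\le\max(1,|N|)$, and with doubling
$\sum_{m\le K}|M_m|\le2|M_K|\le2\max(|M_1|,2|N|)$. Theorem~\ref{thm-main} gives
all the claims.
\end{proof}

\begin{remark}
For an arbitrary policy, exchangeable or not, one may run paths from all the
finitely many states $x\preccurlyeq Y_{M_m}$ and stop when they all end at the
same state. The same proof shows that the output is $X_0$ and that
$K\le\max(1,|N|)$.
\end{remark}

In \cite[Sect.~6.3]{Graham2024}, monotonicity is used for all exchangeable
policies without proof, and the $U_n$ may be redrawn at each round. The next two
remarks show that the output can then be biased. In both, $c=2$, the rate
$\lambda<2$ is arbitrary, and $ab$ denotes the sorted state $(a,b)$. Note that the
case $M_m\le N$ of the above proof did not use monotonicity.

\begin{remark}[Exchangeability is not enough]
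Route uniformly, and let a server which completes a task steal one from the other
queue if that queue was longer. This policy is exchangeable. Let
\[
B\triangleq\{(Y_{-3},Y_{-2},Y_{-1},Y_0)=(11,12,02,02)\}\,,
\]
and take $M_1=-3$ on $B$ and $M_1=\min(N,-3)$ off $B$, followed by doubling. Off
$B$ the output is $X_0$. On $B$ the marks are an arrival and then $(-1,1)$ twice.
The two paths are $00,01,01,01$ and $11,12,11,01$, so the output is $01$. Yet the
following run of Algorithm~\ref{alg-main}, in which $\pm k$ stands for $(\pm1,k)$,
has positive probability and lies in $B$:
\[
\begin{array}{c|ccccccccccc}
\theta& &+2&+2&+1&-1&-1&-2&+1&+2&-1&-1\\\hline
Y&00&01&02&12&02&02&01&11&12&02&02\\
X&00&01&02&12&11&01&00&01&02&02&02
\end{array}
\]
Hence Algorithm~\ref{alg-sand} returns $02$ with probability
$\pi(02)-\P(B,X_0=02)<\pi(02)$.
\end{remark}

\begin{remark}[The $U_n$ cannot be redrawn]
The need to reuse randomness is stressed in~\cite{ProppWilson}, and it extends to
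the $U_n$. Send each task to the shorter of two queues sampled with replacement.
An arrival with mark $(1,k)$ then joins rank $\min(k,k')$, where $k'$ is uniform on
$\{1,2\}$ and determined by $U_n$, so the update is monotone. Let
\[
B\triangleq\{(Y_{-2},Y_{-1},Y_0)=(01,02,02)\}\,.
\]
Take $M_1=-2$ on $B$, $M_1=\min(N,-2)$ off $B$, and $M_2=\min(N,2M_1)$, followed
by doubling. Off $B$ the first round returns $X_0$. On $B$ the marks are $(1,2)$
and $(-1,1)$, and the lower path ends at $01$. The upper path ends at $01$ if
$k'=1$ and at $02$ if $k'=2$. So with probability $1/2$, independently of the
backward run, the first round returns $01$. Otherwise the second round, with all
$U_n$ redrawn, returns a conditionally independent copy of $X_0$ given the backward
run. The output is therefore $02$ with probability
$\pi(02)-\frac12\P(B,X_0=02)$. This is less than $\pi(02)$, as is seen from the run
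with $N=-3$, marks $(1,2),(1,2),(-1,1)$, and $k'=2$ at the second arrival.
\end{remark}

\section{Conclusion}

For $\lambda<c$, the main theorem of~\cite{Graham2024} rests on three short
computations: the median formula \eqref{eq-median}, the drift of $W+A(1-G)$, and
the telescoping of \eqref{eq-back}. The policy enters only through
\eqref{eq-step}, so asymmetry and work stealing need no separate treatment.
Sandwiching between two paths computes the same sample when the sorted update is
monotone and its inputs are reused. We leave open how to stop early at low cost
for non-monotone policies, without following every dominated state.

\begin{thebibliography}{99}\small

\bibitem{AGT} S.~Asmussen, P.~W.~Glynn and H.~Thorisson. Stationarity detection in
the initial transient problem. \emph{ACM Trans. Model. Comput. Simul.} 2 (1992),
130--157.

\bibitem{Azar} Y.~Azar, A.~Z.~Broder, A.~R.~Karlin and E.~Upfal. Balanced
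allocations. \emph{SIAM J. Comput.} 29 (1999), 180--200.

\bibitem{ConnorKendall} S.~B.~Connor and W.~S.~Kendall. Perfect simulation of
$M/G/c$ queues. \emph{Adv. Appl. Probab.} 47 (2015), 1039--1063.

\bibitem{Fill} J.~A.~Fill. An interruptible algorithm for perfect sampling via
Markov chains. \emph{Ann. Appl. Probab.} 8 (1998), 131--162.

\bibitem{FulkersonRyser} D.~R.~Fulkerson and H.~J.~Ryser. Multiplicities and
minimal widths for $(0,1)$-matrices. \emph{Canad. J. Math.} 14 (1962), 498--508.

\bibitem{Graham2000} C.~Graham. Chaoticity on path space for a queueing network
with selection of the shortest queue among several. \emph{J. Appl. Probab.} 37
(2000), 198--211.

\bibitem{Graham2024} C.~Graham. Perfect simulation of Markovian load balancing
queueing networks in equilibrium. arXiv:2407.03756, July 2024.

\bibitem{HobertRobert} J.~P.~Hobert and C.~P.~Robert. A mixture representation of
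$\pi$ with applications in Markov chain Monte Carlo and perfect sampling.
\emph{Ann. Appl. Probab.} 14 (2004), 1295--1305.

\bibitem{Kendall1998} W.~S.~Kendall. Perfect simulation for the area-interaction
point process. In \emph{Probability Towards 2000}, Springer, 1998, 218--234.

\bibitem{LDL} A.~Lee, A.~Doucet and K.~\L atuszy\'nski. Perfect simulation using
atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770,
2014.

\bibitem{MeynTweedie} S.~P.~Meyn and R.~L.~Tweedie. \emph{Markov Chains and
Stochastic Stability}. Springer, 1993.

\bibitem{Norris} J.~R.~Norris. \emph{Markov Chains}. Cambridge University Press,
1997.

\bibitem{ProppWilson} J.~G.~Propp and D.~B.~Wilson. Exact sampling with coupled
Markov chains and applications to statistical mechanics. \emph{Random Structures
Algorithms} 9 (1996), 223--252.

\bibitem{Sigman2011} K.~Sigman. Exact simulation of the stationary distribution of
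the FIFO $M/G/c$ queue. \emph{J. Appl. Probab.} 48A (2011), 209--213.

\bibitem{Sigman2012} K.~Sigman. Exact simulation of the stationary distribution of
the FIFO $M/G/c$ queue: the general case for $\rho<c$. \emph{Queueing Syst.} 70
(2012), 37--43.

\bibitem{Towsley} D.~Towsley, P.~D.~Sparaggis and C.~G.~Cassandras. Optimal routing
and buffer allocation for a class of finite capacity queueing systems. \emph{IEEE
Trans. Automat. Control} 37 (1992), 1446--1451.

\bibitem{Turner} S.~R.~E.~Turner. The effect of increasing routing choice on
resource pooling. \emph{Probab. Engrg. Inform. Sci.} 12 (1998), 109--124.

\end{thebibliography}
\end{document}
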